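# Polynomial Schedules for Block Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block policy mirror descent (BPMD), introduced by Lan, Li and Zhao, improves a policy at one state per iteration. Its known global bounds grow at least linearly with the horizon $H=1/(1-\gamma)$, even under instance-dependent sampling. We show that the choice of states and stepsizes can make this dependence polylogarithmic. For every Markov decision process with $n$ states and $m$ actions, we construct a schedule under which BPMD finds an $\epsilon$-optimal policy in $\mathcal O(n^2m^2\log(mH/\epsilon))$ iterations. The update is unmodified: it uses the true Q-function, and no value ever increases. For general convex regularizers the bound remains polynomial in $n$ and $\log(H/\epsilon)$ when $m$ is fixed. If all states may be updated at once with their own stepsizes, $\mathcal O(n\log(H/\epsilon))$ iterations suffice for every $m$, and the factor $n$ is necessary. The schedules are built from the optimal value function. At the price of a factor $\mathcal O(n)$, they can instead be chosen online from the observed Q-functions alone.

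## 1 Introduction

Consider a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$, transition kernel $\mathcal P$, cost $c:\mathcal S\times\mathcal A\to[0,1]$ and discount factor $\gamma\in(0,1)$. Write
$$n=|\mathcal S|,\qquad m=|\mathcal A|\ge2,\qquad H=1/(1-\gamma).$$
Each state carries a regularizer $p\mapsto h^p(s)\in[0,\bar h]$, continuous and convex on the simplex $\Delta_{\mathcal A}$. The standard MDP is the case $h\equiv0$. The value function and Q-function of a policy $\pi$ are determined by
$$Q^\pi(s,a)=c(s,a)+h^{\pi}(s)+\gamma\sum_{z}\mathcal P(z|s,a)V^\pi(z),\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle. \tag{1.1}$$
Let $V^*$ be the minimal value function. We call $\pi$ *$\epsilon$-optimal* if $\|V^\pi-V^*\|_\infty\le\epsilon$.

The BPMD method [10] selects a state $s_k$ and takes a mirror descent step of size $\eta_k$ there. We call the sequence $(s_k,\eta_k)$ a *schedule*. Section 3 of [10] asks whether instance-dependent sampling lets BPMD outperform uniform sampling and batch methods. Given an estimate of the optimal stationary distribution, it gains a factor of order $\sqrt n$ at moderate accuracy when that distribution has a light tail. The factor $H$ remains in all its bounds. We ask whether that factor is inherent in the update, or whether a schedule can remove it on every MDP.

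**Related Literature.** Batch policy mirror descent needs $\tilde{\mathcal O}(H)$ iterations [9, 18, 6], and BPMD with uniform sampling needs $\tilde{\mathcal O}(nH)$ [10]. Johnson, Pike-Burke and Rebeschini [6] show that no stepsizes improve the batch rate $\gamma^k$ during the first $\Omega(n)$ iterations. Ju and Lan [7] obtain strongly polynomial policy gradient methods for fixed $\gamma$.

Infinite stepsizes turn these methods into policy iteration. Its general polynomial bounds also contain a factor $H$ [20, 16, 17], although Dantzig's rule avoids it on deterministic MDPs [14]. When $\gamma$ is part of the input, Howard's rule can take exponentially many iterations [2, 5, 21]. Several single-switch rules have superpolynomial lower bounds as well [12, 3]. Linear programming methods depend only on $\log H$ [19, 4], but they do not proceed by mirror steps on Q-functions.

One case of our question is folklore. At a state maximizing $V^\pi-V^*$, an optimal action improves on a suboptimal $\pi$. If $m=2$ and $h\equiv0$, that action is greedy, so $n$ well-chosen greedy switches suffice. This argument fails with three actions or with a regularizer. A schedule cannot choose the action, and the greedy action need not be optimal at any improvable state.

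**Main Contributions.** First, we give a condition under which single-state mirror steps reach a prescribed value function exactly (Proposition 2.5). Applying it along the solution path of an optimal stopping problem gives a schedule of length $\mathcal O(n^2m^2\log(mH/\epsilon))$ for every standard MDP (Theorem 3.2). The dependence on $\epsilon$ can be removed altogether (Corollary 3.3). We know of no earlier bound for BPMD on general MDPs that is polynomial in $n$, $m$ and $\log H$, under any schedule.

Second, we treat convex regularizers. Single-state updates remain polynomial for fixed $m$ (Theorem 3.4). Multi-state updates with state-wise stepsizes need $\mathcal O(n\log(H/\epsilon))$ iterations, and at most $nm$ when $h\equiv0$ (Theorem 3.5).

Third, we show that no prior information about the instance is needed (Theorem 4.1).

These are bounds on the number of iterations, in exact arithmetic. Constructing our schedules involves solving MDPs, so we do not claim a faster solver. The results show that the factor $H$ comes from the schedules used so far and not from the update.

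Section 2 studies which value functions BPMD can reach. Section 3 constructs the schedules, and Section 4 removes the prior information.

**Notation and Terminology.** For $p\in\Delta_{\mathcal A}$ and $U\in\mathbb R^{\mathcal S}$, let $P_{s,p}U=\sum_{a,z}p(a)\mathcal P(z|s,a)U(z)$. The *gain* of $p$ against $U$ is
$$g_s(p,U)=U(s)-\langle c(s,\cdot),p\rangle-h^p(s)-\gamma P_{s,p}U,\qquad g_s(U)=\max_p g_s(p,U).$$
We identify actions with vertices of $\Delta_{\mathcal A}$ and abbreviate $\pi(\cdot|s)$ to $\pi(s)$. Let $P^\pi$ be the transition matrix of $\pi$, and $G^\pi=(I-\gamma P^\pi)^{-1}$. The *residual* of $\pi$ at $U$ is the vector $r(s)=-g_s(\pi(s),U)$. It satisfies
$$V^\pi-U=G^\pi r. \tag{1.2}$$
The divergence $D(p,p')$ is either the Kullback–Leibler (KL) divergence or the squared Euclidean distance. In the KL case the initial policy has full support, and otherwise it is arbitrary. Informal bounds treat $\bar h$ as a constant.

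## 2 Block Policy Mirror Descent and Its Reachable Values

### 2.1 BPMD and Its General Properties

The following is Algorithm 1 of [10], with each sampling distribution a point mass.

> **Algorithm 1** (BPMD). Input: a policy $\pi_0$ and a schedule $(s_k,\eta_k)_{k\ge0}$.
>
> For $k=0,1,\dots$, keep the policy at all states other than $s_k$, and set
> $$\pi_{k+1}(s_k)=\operatorname*{argmin}_{p\in\Delta_{\mathcal A}}\ \eta_k\big[\langle Q^{\pi_k}(s_k,\cdot),p\rangle+h^p(s_k)\big]+D(p,\pi_k(s_k)).$$

Our upper bounds use the update only through the next lemma. They therefore also hold for other rules with these properties, such as the mixing step of conservative policy iteration [8].

**Lemma 2.1.** *Let $p(\eta)$ be the result of updating $\pi$ at $s$ with stepsize $\eta\ge0$. Then:*

*(a) $p(\eta)$ is continuous in $\eta$, $p(0)=\pi(s)$, and in the KL case $p(\eta)$ has full support;*

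*(b) $g_s(p(\eta),V^\pi)\ge0$;*

*(c) $g_s(p(\eta),V^\pi)\to g_s(V^\pi)$ as $\eta\to\infty$.*

*Proof.* The point $p(\eta)$ minimizes $-\eta g_s(p,V^\pi)+D(p,\pi(s))$ over a compact set. This function is jointly continuous and strictly convex in $p$, so its minimizer is continuous in $\eta$. The KL divergence decreases at an infinite rate when $p$ moves from the boundary toward $\pi(s)$, which gives full support. For every $q\in\Delta_{\mathcal A}$, optimality gives
$$\eta\big[g_s(q,V^\pi)-g_s(p(\eta),V^\pi)\big]\le D(q,\pi(s)).$$
Taking $q=\pi(s)$, whose gain is zero, proves (b). Taking a maximizer of the gain proves (c). ∎

By (b) and (1.2), values never increase. The next lemma is a form of the line theorem of Dadashi et al. [1].

**Lemma 2.2.** *Fix $\pi$ and $s$. Let $G=G^\pi$ and $y(z)=G(z,s)/G(s,s)$. Then $0\le y\le1$, and $G(z,z')\ge y(z)G(s,z')$ for all $z,z'$. For each $p$, the function*
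$$\psi_p(u)=g_s(p,V^\pi+uy)$$
*is affine with slope in $[1/H,1]$. Replacing $\pi(s)$ by $p$ gives a policy with value $V^\pi+u_py$, where $u_p$ is the root of $\psi_p$.*

*Proof.* We have $y(z)=\mathbb E_z[\gamma^{\sigma}]$, where $\sigma$ is the hitting time of $s$. The inequality for $G$ follows by counting only the visits to $z'$ from time $\sigma$ on. The slope of $\psi_p$ is $1-\gamma P_{s,p}y$. Finally, $(I-\gamma P^\pi)y$ vanishes off $s$. So $V^\pi+uy$ satisfies the evaluation equations of the new policy off $s$, and it does so at $s$ exactly when $\psi_p(u)=0$. ∎

An update with a large stepsize is therefore an approximate Newton step on $\sup_p\psi_p$. We count such steps by adapting Radzik's product argument [15].

**Lemma 2.3.** *Let $\mathcal F$ be a family of convex functions on a compact interval $I$ of length at most $T$, with all difference quotients in $[1/H,1]$. Suppose $\Gamma=\sup\mathcal F\ge\delta>0$ on $I$. Let $N\ge1$, let*
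$$u_1>u_1'\ge u_2>u_2'\ge\dots\ge u_N>u_N'$$
*lie in $I$, and let $\psi_j\in\mathcal F$ satisfy $\psi_j(u_j')=0$.*

*(a) If $\psi_j(u_j)\ge\frac34\Gamma(u_j)$ for all $j$, then $N\le2+\log_2(HT/\delta)$.*

*(b) Suppose $\mathcal F$ consists of the convex combinations of $m$ functions bounded by $B$ in absolute value. If each $\psi_j$ gives total weight less than $\delta/(\delta+B)$ to those that are not maximal at $u_j$, then $N\le m-1$.*

*Proof.* (a) Put $\Gamma_j=\Gamma(u_j)$ and $d_j=u_j-u_j'$. By convexity,
$$\Gamma_{j-1}\ge\psi_j(u_{j-1})\ge\tfrac34\Gamma_j\Big(1+\frac{d_{j-1}}{d_j}\Big)\ge\tfrac32\Gamma_j\sqrt{d_{j-1}/d_j}.$$
Thus $\Gamma_j^2/d_j$ at least halves at each step. The slope bounds give $d_j/H\le\Gamma_j\le\frac43d_j$. Hence $\delta/H\le\Gamma_j^2/d_j\le2T$, and the claim follows.

(b) One of the functions maximal at $u_j$ is below $\delta$ at $u_j'$, since otherwise $\psi_j(u_j')>0$. It stays below $\delta$ to the left of $u_j'$, so it is never maximal again. Each step thus rules out a new function. A function that is maximal at the left endpoint of $I$ is never ruled out. ∎

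We will apply Lemma 2.3 to gains along a curve of value functions, with $u_j$ corresponding to the current value. We call a stepsize *large* if $p(\eta)$ meets the condition in (a), and also the one in (b) when $h\equiv0$. Large stepsizes exist by Lemma 2.1(c).

### 2.2 Reaching a Prescribed Value Function

By (1.2), reaching a value function $U$ amounts to making every residual at $U$ vanish. The residual at a state depends only on the policy there, so the states can be treated one at a time. The difficulty is that updates follow $V^\pi$ rather than $U$, and may increase the residual. The following quantity identifies a state at which repeated updates nevertheless succeed.

**Definition 2.4** (Reserve). Let $\zeta=1/(mH)$. The *reserve* of $\pi$ at $s$ against $U$ is
$$\kappa(s)=\max\big\{\beta\, g_s(q,U):\ q\in\Delta_{\mathcal A},\ \beta\in[0,1],\ \beta q\le\pi(s)+\zeta\mathbf 1\big\}.$$

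Up to the slack $\zeta$, the reserve is the gain available from a part of the current policy. Taking $\beta=\zeta$ shows that
$$\kappa(s)\ge\zeta\, g_s(U). \tag{2.1}$$
Set $R=2\log_2(2H)$ in general, and $R=\min\{m,2\log_2(2H)\}$ when $h\equiv0$.

**Proposition 2.5** (Exact reachability). *Suppose the residual $r$ of $\pi$ at $U$ is nonnegative, $\kappa(s)>0$ whenever $r(s)>0$, and*
$$\sum_{s:\,r(s)>0}\frac{r(s)}{\kappa(s)}\le\frac14. \tag{2.2}$$
*Then at most $nR$ BPMD iterations, all at states with $r(s)>0$, lead from $\pi$ to a policy with value exactly $U$.*

*Proof.* It suffices to make one positive residual vanish using at most $R$ updates at its state. The other residuals and reserves do not change, so the hypotheses persist and the argument can be repeated.

*Choice of the state.* Let $G=G^\pi$ and $E=V^\pi-U=Gr\ge0$. Among the states with positive residual, choose $s$ maximizing $G(s,s)\kappa(s)$. Since $G(z',z)\le G(z,z)$, condition (2.2) gives
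$$\|E\|_\infty\le\sum_zG(z,z)r(z)\le\tfrac14G(s,s)\kappa(s)\le\tfrac14H\kappa(s). \tag{2.3}$$

Take $y$ and $\psi_p$ from Lemma 2.2, and put $Z=E-E(s)y$. That lemma gives $0\le Z\le E$ and $Z(s)=0$. Row $s$ of $(I-\gamma P^\pi)Z$ reads
$$-\gamma P_{s,\pi(s)}Z=r(s)-E(s)/G(s,s).$$
Let $(\beta,q)$ attain $\kappa(s)$. Using $Z\ge0$ and $m\zeta=1/H\le1/G(s,s)$, we obtain
$$\beta\gamma P_{s,q}Z\le\gamma P_{s,\pi(s)}Z+m\zeta\|Z\|_\infty\le\frac{2\|E\|_\infty}{G(s,s)}\le\frac{\kappa(s)}2.$$
Since $V^\pi-E(s)y=U+Z$, it follows that
$$\beta\,\psi_q(-E(s))=\beta g_s(q,U)-\beta\gamma P_{s,q}Z\ge\kappa(s)/2.$$
The function $\psi_q$ is increasing and $0<\beta\le1$. Hence
$$\sup_p\psi_p\ge\kappa(s)/2\quad\text{on } I=[-E(s),0]. \tag{2.4}$$

*Choice of the stepsizes.* Update $s$ repeatedly as follows. If some stepsize makes the residual at $s$ zero, use it and stop. Otherwise, by continuity, the residual is positive for every stepsize, and we use a large one.

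After an update of the second kind all residuals are still nonnegative. By (1.2) the new value is at least $U$, so it has the form $V^\pi+uy$ with $u\in I$. These updates therefore satisfy the hypotheses of Lemma 2.3, with $\delta=\kappa(s)/2$ by (2.4) and $T=H\kappa(s)/4$ by (2.3). There are at most $1+2\log_2H$ of them, and at most $m-1$ when $h\equiv0$. Including the final update, the total is at most $R$. ∎

## 3 Accelerating BPMD with Instance-dependent Schedules

Call $W\in\mathbb R^{\mathcal S}$ a *guide* if $g_s(W)\ge0$ for all $s$. The main example is $W=V^*$. The value of any policy is also a guide, and so is $\hat V+2H\delta\mathbf 1$ whenever $\|\hat V-V^*\|_\infty\le\delta$.

Throughout this section we fix a guide $W$ and an accuracy $\epsilon>0$, and we seek a policy with $V^\pi\le W+\epsilon\mathbf 1$. Define
$$t_0=\max_s\,(V^{\pi_0}-W)(s),\qquad \xi=\frac{\epsilon}{mH^2},\qquad\Lambda=\log\Big(1+\frac{t_0}{\xi}\Big).$$
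We assume $t_0>\epsilon$, since otherwise no iteration is needed. For $W=V^*$ we have $t_0\le(1+\bar h)H$.

### 3.1 A Reference Path

Suppose one follows $\pi_0$, but may stop at any state $s$ and pay $W(s)+t$. The optimal value $U_t$ of this stopping problem is the unique solution of
$$U_t(s)=\min\big\{W(s)+t,\ \langle c(s,\cdot),\pi_0(s)\rangle+h^{\pi_0}(s)+\gamma P_{s,\pi_0(s)}U_t\big\}. \tag{3.1}$$
Then $U_{t_0}=V^{\pi_0}$ and $U_\epsilon\le W+\epsilon\mathbf 1$. We will make BPMD follow $U_t$ as $t$ decreases from $t_0$ to $\epsilon$. Let $\mathcal S_t=\{s:U_t(s)=W(s)+t\}$ be the stopping set.

**Lemma 3.1.** *The map $t\mapsto U_t$ is continuous, and $\mathcal S_t\subseteq\mathcal S_{t'}$ for $t'\le t$. If $t\ge\epsilon$ and $s\in\mathcal S_t$, then:*

*(a) for every $p$, the function $u\mapsto g_s(p,U_u)$ is convex on $[\epsilon,t]$, with difference quotients in $[1/H,1]$;*

*(b) $g_s(U_t)\ge t/H$.*

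*Proof.* Iterate the contraction in (3.1), starting from zero. By induction, each coordinate of each iterate is concave, nondecreasing and $1$-Lipschitz in $t$. The same holds for the limit $U_t$. For $s\in\mathcal S_t$ and $t'\le t$, we get $U_{t'}(s)\ge U_t(s)-(t-t')=W(s)+t'$, so $s\in\mathcal S_{t'}$.

On $[\epsilon,t]$ the gain $g_s(p,U_u)$ is thus a constant plus $u-\gamma P_{s,p}U_u$, which proves (a). For (b), note that $U_t\le W+t\mathbf 1$ with equality at $s$. Hence $g_s(p,U_t)\ge g_s(p,W)+(1-\gamma)t$, and we maximize over $p$. ∎

For $s\in\mathcal S_\epsilon$, define its *entry time* $\tau_s=\max\{t\in[\epsilon,t_0]:s\in\mathcal S_t\}$. A policy $\pi$ is *at level $t$* if $V^\pi=U_t$ and $\pi$ agrees with $\pi_0$ outside $\mathcal S_t$. In particular, $\pi_0$ is at level $t_0$.

A *round* passes from level $t$ to a level $t'\in[\epsilon,t)$, with no entry time in $(t',t)$. At most $n$ rounds can end at an entry time or at $\epsilon$, because $t_0$ is itself an entry time.

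If $\pi$ is at level $t$, its residual at $U_{t'}$ is
$$r(s)=\begin{cases}g_s(\pi(s),U_t)-g_s(\pi(s),U_{t'})\in(0,\,t-t'],&s\in\mathcal S_t,\\[2pt]0,&s\notin\mathcal S_t.\end{cases} \tag{3.2}$$
The first case uses $g_s(\pi(s),U_t)=0$ and Lemma 3.1(a). In the second case, the second term of (3.1) attains the minimum on $(t',t]$, and by continuity also at $t'$. By (2.1) and Lemma 3.1(b), the reserves against $U_{t'}$ satisfy
$$\kappa(s)\ge\xi,\qquad s\in\mathcal S_t. \tag{3.3}$$
It remains to divide $[\epsilon,t_0]$ into few rounds that satisfy (2.2).

### 3.2 Convergence without Regularizers

At level $t$, the gains of the actions at a state average to zero under the policy. The positive gains, which count toward the reserve, therefore balance the negative ones. So (2.2) holds as long as the gains change by small relative amounts. Since each gain is monotone along the path, its total relative change is only logarithmic. Measuring a path by relative changes of slacks is familiar from interior-point methods [13].

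**Theorem 3.2** ($h\equiv0$, single-state updates). *There is a schedule under which BPMD attains $V^{\pi_k}\le W+\epsilon\mathbf 1$ with*
$$k\le29\,n^2m\,\min\{m,\,2\log_2(2H)\}\,\log\Big(1+\frac{mH^2t_0}{\epsilon}\Big).$$
*In particular, for $W=V^*$ it finds an $\epsilon$-optimal policy in $\mathcal O(n^2m^2\log(mH/\epsilon))$ iterations, for every $\epsilon\in(0,1]$.*

*Proof.* Let $\varphi(x)=\operatorname{sign}(x)\log(1+|x|/\xi)$, so that $\varphi'(x)=1/(|x|+\xi)$. For $x\ge x'$, integration gives
$$\log\Big(1+\frac{x-x'}{|x'|+\xi}\Big)\le\varphi(x)-\varphi(x')\le2\log\Big(1+\frac{x-x'}{\xi}\Big). \tag{3.4}$$
Define
$$\Theta(t)=\sum_{s\in\mathcal S_\epsilon}\sum_{a\in\mathcal A}\varphi\big(g_s(a,U_{\min\{t,\tau_s\}})\big).$$
By Lemma 3.1(a) and (3.4), $\Theta$ is continuous and nondecreasing, with $\Theta(t_0)-\Theta(\epsilon)\le2nm\Lambda$.

From level $t$, choose the smallest $t'\ge\epsilon$ such that $\Theta(t)-\Theta(t')\le1/14$ and $(t',t)$ contains no entry time. This gives at most $28nm\Lambda+n\le29nm\Lambda$ rounds.

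We verify (2.2) for one round. For $s\in\mathcal S_t$, let $d_s$ be the contribution of $s$ to $\Theta(t)-\Theta(t')$, and put $\theta_s=e^{d_s}-1$. Then $\sum_s\theta_s\le e^{1/14}-1\le1/13$. By (3.2), linearity of the gain in $p$, and the left inequality in (3.4),
$$r(s)\le\theta_s\Big(\sum_a\pi(a|s)\,|g_s(a,U_{t'})|+\xi\Big). \tag{3.5}$$

In Definition 2.4, take $\beta q$ to be the restriction of $\pi(s)$ to the actions with positive gain. This shows that $\sum_a\pi(a|s)\,[g_s(a,U_{t'})]_+\le\kappa(s)$. Since $\sum_a\pi(a|s)g_s(a,U_{t'})=-r(s)$, the sum in (3.5) is at most $2\kappa(s)+r(s)$. Together with (3.3), we get $r(s)\le\theta_s(3\kappa(s)+r(s))$. Therefore
$$\sum_{s\in\mathcal S_t}\frac{r(s)}{\kappa(s)}\le\sum_s\frac{3\theta_s}{1-\theta_s}\le\frac{13}4\sum_s\theta_s\le\frac14.$$
By Proposition 2.5, at most $nR$ iterations produce a policy at level $t'$. Multiplying by the number of rounds proves the bound. ∎

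An action elimination argument in the style of Ye [19, 20] removes the accuracy from the bound.

**Corollary 3.3** ($h\equiv0$, arbitrary accuracy). *For every $\epsilon>0$, some schedule finds an $\epsilon$-optimal policy in $\mathcal O(n^3m^3\log(mH))$ iterations.*

*Proof.* Consider the numbers $\bar c(s,a)=-g_s(a,V^*)\ge0$. Let $t$ be the current gap $\|V^\pi-V^*\|_\infty$, and let $b$ be the largest of these numbers not exceeding $t$. An action $a$ that is greedy at $s$ for the current or a later iterate $\pi'$ satisfies
$$\bar c(s,a)\le Q^{\pi'}(s,a)-V^*(s)\le\gamma t,$$
and hence $\bar c(s,a)\le b$.

Update every state once with a sufficiently large stepsize. By Lemma 2.1(c) and (1.2), the gap becomes at most $Hb$ plus an arbitrarily small amount. If $b=0$, we are done. Otherwise we make the gap at most $2Hb$, and Theorem 3.2 reduces it to $b/2$ in $\mathcal O(n^2m^2\log(mH))$ iterations. Repeating this stage strictly decreases $b$, so there are at most $nm$ stages. ∎

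**Remark** (Uniform sampling). If the stepsize may depend on the sampled state, uniform sampling can execute any schedule: take a zero step unless the scheduled state is drawn. The expected number of iterations grows by a factor $n$.

### 3.3 Convergence with Convex Regularizers

With a regularizer, the gain of a policy is no longer the average of the gains of its actions. We replace the actions by cells of the simplex.

**Theorem 3.4** (Convex $h$, single-state updates). *There is a schedule under which BPMD attains $V^{\pi_k}\le W+\epsilon\mathbf 1$ with*
$$k=\mathcal O\big(n^3\,(2+\log_2(mH))^{m+1}\,\Lambda^2\big).$$

*Proof.* Partition $[0,1]$ into $[0,\zeta]$ and the intervals $(2^{i-1}\zeta,2^i\zeta]$, $i\ge1$. Coordinate by coordinate, this partitions $\Delta_{\mathcal A}$ into $K\le(2+\log_2(mH))^m$ nonempty cells. If $p$ and $q$ share a cell, then $q/2\le p+\zeta\mathbf 1$.

For $s\in\mathcal S_\epsilon$ and a cell $C$, let $\Gamma_{s,C}(u)=\sup_{q\in C}g_s(q,U_u)$ on $[\epsilon,\tau_s]$. Its difference quotients lie in $[1/H,1]$. In a round from $t$ to $t'$, for $s\in\mathcal S_t$ and $\pi(s)\in C$, we have
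$$\kappa(s)\ge\max\{\xi,\ \Gamma_{s,C}(t')/2\}. \tag{3.6}$$

Mark $\epsilon$, all entry times, and all points at which some $\Gamma_{s,C}$ equals $2^i\xi$ for an integer $i\ge0$. Each $\Gamma_{s,C}$ is strictly increasing and varies by at most $t_0$, so there are $\mathcal O(nK\Lambda)$ marks. Let $d(t)$ be the distance from $t$ to the nearest mark. From level $t$, descend by $\max\{d(t),\xi\}/(16n)$, stopping early at an entry time or at $\epsilon$.

We check (2.2). If $d(t)\le\xi$, then (3.2) and (3.3) give $r(s)\le\kappa(s)/(16n)$.

Suppose instead that $d=d(t)>\xi$, and let $s\in\mathcal S_t$ with $\pi(s)\in C$. Then $t+d\le\tau_s$. There is no mark in $(t-d,t+d)$, so (3.6) gives
$$\Gamma_{s,C}(t+d)\le2\max\{\xi,\Gamma_{s,C}(t')\}\le4\kappa(s).$$
The function $\psi(u)=g_s(\pi(s),U_u)$ is convex, is at most $\Gamma_{s,C}$, and vanishes at $t$. Hence
$$r(s)=-\psi(t')\le\frac{t-t'}{d}\,\psi(t+d)\le\frac{\kappa(s)}{4n}.$$
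So (2.2) holds in both cases, and each round takes at most $nR$ iterations.

To count the rounds, consider $\int_\epsilon^{t_0}du/\max\{d(u),\xi\}$. Each mark contributes $\mathcal O(\Lambda)$, so the integral is $\mathcal O(nK\Lambda^2)$. Since $d(\cdot)$ is $1$-Lipschitz, every round that does not stop early accounts for at least $1/(16n+1)$ of it. Thus there are $\mathcal O(n^2K\Lambda^2)$ rounds. ∎

### 3.4 Multi-state Updates

The multi-state variant in [10] updates a block of states from the same Q-function. We allow each state in the block its own stepsize. Each round then takes a single iteration, and the dependence on $m$ disappears.

**Theorem 3.5** (Convex $h$, state-wise stepsizes). *Multi-state BPMD with suitable state-wise stepsizes attains $V^{\pi_k}\le W+\epsilon\mathbf 1$ with*
$$k\le n\big(3+\log_2(H^2t_0/\epsilon)\big).$$
*If $h\equiv0$, then also $k\le nm$, regardless of $\gamma$ and $\epsilon$.*

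*Proof.* For $s\in\mathcal S_\epsilon$, let $\mathcal F_s$ be the family of functions $u\mapsto g_s(p,U_u)$ on $[\epsilon,\tau_s]$. By Lemma 3.1, it satisfies the hypotheses of Lemma 2.3 with $\delta=\epsilon/H$ and $T=t_0$.

Suppose $\pi$ is at level $t$. For each $s\in\mathcal S_t$, let $q_s$ be the result of an update with a large stepsize. Then $g_s(q_s,U_t)>0$. Choose the smallest $t'\ge\epsilon$ such that $(t',t)$ contains no entry time and $g_s(q_s,U_{t'})\ge0$ for all $s\in\mathcal S_t$.

By (3.2), $g_s(\pi(s),U_{t'})<0$ on $\mathcal S_t$. Continuity therefore gives each $s\in\mathcal S_t$ a stepsize at which its residual at $U_{t'}$ vanishes. Updating $\mathcal S_t$ with these stepsizes produces a policy at level $t'$.

Apart from at most $n$ rounds, every round has $g_s(q_s,U_{t'})=0$ for some $s$. For a fixed $s$, Lemma 2.3 bounds the number of such rounds by $2+\log_2(H^2t_0/\epsilon)$, and by $m-1$ when $h\equiv0$. Summing over $s$ proves both claims. ∎

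A chain of the kind used in [6] shows that the factor $n$ is needed.

**Proposition 3.6.** *For $n\ge3$ and $H\ge n$, there is a standard MDP with two actions on which, starting from the uniform policy, no choice of blocks and state-wise stepsizes finds a $\frac1{11}$-optimal policy in fewer than $n-1$ iterations.*

*Proof.* Let state $n$ be absorbing with zero cost. At a state $i<n$, the action *continue* moves to $i+1$ at zero cost. The action *stop* moves to $n$, at cost $1$ if $i=n-1$ and at cost $\gamma^{n-1-i}/2$ otherwise. Then $V^*=0$.

The two actions at a state $i\le n-2$ have equal Q-values until the policy changes at one of the states $i+1,\dots,n-1$. So after $k$ iterations only states $i\ge n-k$ can have changed. For $k\le n-2$, the policy at state $1$ is still uniform, and
$$V^{\pi_k}(1)\ge\gamma^{n-2}/4\ge1/(4e)>1/11.\qquad∎$$

Table 1 summarizes the bounds for $W=V^*$ and $H\ge2$.

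| Update | Schedule | Regularizer | Iterations, up to constants |
|---|---|---|---|
| One state | Uniform sampling [10] | Convex | $nH$, up to logarithms |
| One state | Theorem 3.2 | None | $n^2m\min\{m,\log H\}\log(mH/\epsilon)$ |
| One state | Theorem 3.4, fixed $m$ | Convex | $n^3\log^{m+1}(H)\log^2(H/\epsilon)$ |
| All states | Common stepsize [9, 18] | Convex | $H$, up to logarithms |
| Several states | Theorem 3.5 | Convex | $n\log(H/\epsilon)$ |
| Several states | Theorem 3.5 | None | $n\min\{m,\log(H/\epsilon)\}$ |

*Table 1. Iterations needed to find an $\epsilon$-optimal policy, for $\epsilon\le1$.*

## 4 Scheduling without Instance Information

The schedules above depend on the instance, as does the accelerated sampling scheme of [10]. We now consider *feedback rules*. Such a rule knows $n,m,\gamma,h$ and $\epsilon$, but neither $c$ nor $\mathcal P$. It chooses the state and stepsize of iteration $k$ from the past policies and their Q-functions $Q^{\pi_0},\dots,Q^{\pi_k}$. The proof below uses the standard dimension count for learning a linear map from exact observations; see, e.g., [11].

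**Theorem 4.1.** *Let $N(\epsilon)$ be the bound of Theorem 3.2, 3.4 or 3.5 with $t_0=(1+\bar h)H$. In the corresponding setting, for each $\epsilon\in(0,1]$, there is one feedback rule that finds an $\epsilon$-optimal policy on every MDP within $(n+1)N(\epsilon/H)$ iterations. In particular, single-state BPMD on standard MDPs needs*
$$\mathcal O\big(n^3m^2\log(mH/\epsilon)\big)$$
*iterations.*

*Proof.* The rule obtains $V^{\pi_j}$ from $Q^{\pi_j}$ by (1.1). Call a cost $\hat c$ with values in $[0,1]$ and a transition kernel $\hat{\mathcal P}$ a *consistent model* if
$$Q^{\pi_j}(s,a)=\hat c(s,a)+h^{\pi_j}(s)+\gamma\sum_z\hat{\mathcal P}(z|s,a)V^{\pi_j}(z) \tag{4.1}$$
for all $s,a$ and all iterates $\pi_j$ observed so far. These are linear constraints, and the true model satisfies them. In a consistent model, every observed policy has its true value function and its true Q-function.

The rule selects a consistent model. Starting from the current policy, it constructs that model's schedule for accuracy $\epsilon/H$, guided by the model's optimal value. It follows this schedule while (4.1) continues to hold, and selects a new model when (4.1) fails. Until a failure, the actual iterates coincide with those in the model.

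The affine maps $V\mapsto c+\gamma\mathcal PV$ and $V\mapsto\hat c+\gamma\hat{\mathcal P}V$ agree on the affine hull of the previously observed values. Each failure therefore increases the dimension of that hull, so there are at most $n$ failures. Within $(n+1)N(\epsilon/H)$ iterations, some schedule is completed without one.

Its last policy $\pi$ is $(\epsilon/H)$-optimal in the model. Since $V^\pi$ dominates the model's optimal value, this implies $g_s(V^\pi)\le\epsilon/H$ in the model for all $s$. These gains are determined by $\pi$, $h$ and $Q^\pi$, so they are the same in the true MDP. Applying (1.2) to an optimal policy with $U=V^\pi$ gives $V^\pi-V^*\le\epsilon\mathbf 1$. ∎

Thus, on standard MDPs, no iteration lower bound superpolynomial in $n$, $m$ and $\log(H/\epsilon)$ can hold for BPMD over all schedules, or even over all feedback rules.

Two questions remain open. The rule in Theorem 4.1 solves up to $n+1$ auxiliary MDPs, and we do not know whether a rule as cheap as one BPMD iteration has a polynomial guarantee. We also do not know whether the exponential dependence on $m$ in Theorem 3.4 is necessary.
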